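# Untrained Priors Attain the Bayes Risk of Spectrum Cartography

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) reconstructs a multi-emitter radio map from scattered sensors. In simulations, *untrained neural networks* (UNNs) perform as well as trained generative priors. We prove that, under the standard path-loss and log-normal shadowing model, training cannot improve even the leading constant of the error. For full-precision measurements, we determine the Bayes risk to second order for every sensor layout. With $N$ random sensors it has order $N^{-1/2}$, and an interpolant with no parameters exceeds it by only $O(N^{-1}\log^2N)$. Gradient descent on a domain-factored untrained decoder converges globally and attains the same leading constant, with a nearly minimal parameter count at a fixed sampling ratio. For quantized measurements, we find the exact constant of the $N^{-1/3}$ Bayes risk and attain it without training.

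## I. Introduction

The SC task is to estimate received power over space and frequency from a few sensors. Leading methods constrain each emitter's spatial pattern by a *deep generative model* (DGM) learned offline [2]–[4]. Timilsina, Shrestha, Cheng and Fu [1] replaced the DGM by an untrained decoder shared among the emitters, and observed no loss of accuracy.

Existing theory does not explain this observation. The recoverability bounds in [1]–[3] assume that a nonconvex problem is solved globally, and they contain an uncontrolled representation error. They are also upper bounds, so they cannot say whether a better trained model would win. The underlying question is how much training data can be worth.

**Contributions.** We answer this question for the propagation model simulated in [1]–[3], under both measurement models of [1].

- Theorem 1 evaluates the risk of an oracle that dominates every trained method. It shows that a parameter-free interpolant matches the oracle to second order, for every layout, location and band.
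- Theorem 2 shows that gradient descent on a domain-factored UNN also matches the oracle. The emitters need not be identifiable. Proposition 1 shows that the size of this UNN is optimal up to logarithms at a fixed sampling ratio.
- Theorem 3 gives the exact asymptotic Bayes risk under quantization and attains it without training. In that regime the spatio-spectral factorization improves the leading constant, although training does not.

## II. Problem Statement and Background

We scale the region to $\mathcal D=[1,2]^2$. With $R$ emitters and $K$ bands, the power at $u$ in band $k$ is
$$X_k(u)=\sum_{r=1}^Rc_r(k)e^{V_r(u)},\qquad V_r(u)=-\gamma_r\log|u-e_r|+\eta_rG_r(u).\tag{1}$$
Here $c_r\ge0$ is the *power spectral density* (PSD) of emitter $r$, and $e^{V_r}$ is its *spatial loss field* (SLF). Every band is used by some emitter. The $G_r$ are independent centered Gaussian fields with Gudmundson's covariance $e^{-\alpha_r|u-v|}$ [5]. The positions $e_r\in\mathcal D$ are random and independent of $G=(G_r)$.

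We assume that $0\le\gamma_r\le B$, that $0<\eta_r,\alpha_r\le B$, and that each $e_r$ has a density bounded by $B$. None of these quantities is known to the fusion center. Constants $c,C>0$ depend only on $B$ unless stated otherwise.

As in [1], we work with $Y_k=\log(X_k+a)$ for a known $a\ge0$. Sensors at $\Omega=\{x_1,\dots,x_N\}\subset\mathcal D$ report all bands. The benchmark at $x\in\mathcal D\setminus\Omega$ is
$$\mathrm{mmse}_k=\mathbb E\operatorname{Var}(Y_k(x)\mid\mathcal F),\qquad\mathcal F=\sigma\big(e_r,G_r(u):r\le R,\ u\in\Omega\big).$$
This oracle knows all parameters and positions, and it sees every emitter separately at the sensors. No estimator based on the measurements and on independent training maps can have smaller risk.

Earlier error analyses cover free space [6], a single shadowed transmitter [7], or approximate formulas for diffusion models [8]. In spatial statistics, kriging with a misspecified covariance can be asymptotically optimal among linear predictors [9], [10].

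The closest work is by Bevilacqua and Araya [11]. They compare kriging with the same kind of oracle for stationary transformations of Gaussian fields, and they give finite-sample bounds for exponential correlation. They assume a known constant mean, one known correlation function and exact observations. We use their Hermite computation in the first step of Lemma 3. In SC, however, the ranges are unknown and differ among emitters, unknown singular trends enter nonlinearly, and the data may be quantized.

UNNs originate in [12], [13], and gradient descent for two-layer generators is analyzed in [14], [15]. Our optimization argument uses lazy training [16]. The similarity between ReLU tangent kernels and the exponential kernel was shown in [17], but an equivalence of norms does not determine the constant in the risk.

## III. Proposed Approach

### A. Preliminaries

For a finitely supported complex measure $\nu$, write $\nu(f)=\sum_u\nu_uf(u)$ and
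$$[\nu]_\alpha^2=\sum_{u,v}\nu_u\bar\nu_ve^{-\alpha|u-v|},\qquad[\nu]_*^2=-\sum_{u,v}\nu_u\bar\nu_v|u-v|\quad\text{if }\nu(1)=0.$$
Let $\lambda$ minimize $[\delta_x-\lambda]_*$ among real weights on $\Omega$ that sum to one. This is ordinary kriging with a linear variogram, and it uses only the coordinates. Put
$$\mu=\delta_x-\lambda,\qquad\tau=[\mu]_*^2,\qquad d=\operatorname{dist}(x,\Omega).$$
Let $v_\alpha$ be the minimum of $[\nu]^2_\alpha$ over $\mathcal A=\delta_x+\operatorname{span}\{\delta_u:u\in\Omega\}$. Thus $v_{\alpha_r}=\operatorname{Var}(G_r(x)\mid\mathcal F)$. The following lemma shows that $\lambda$ is nearly optimal for all ranges at once.

**Lemma 1.** *For every layout and every $\alpha\ge0$,*
$$1-e^{-\alpha\tau}\le v_\alpha\le[\mu]_\alpha^2\le\alpha\tau,\qquad cd\le\tau\le2d.$$

All proofs are in the supplementary material.

### B. Bayes Risk of Radio Maps

Let $\mathbf W$ have entries $w_{kr}=c_r(k)e^{V_r(x)}/(X_k(x)+a)$, and set
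$$\Lambda=\operatorname{diag}(\alpha_r\eta_r^2),\qquad\Sigma=\mathbf W\Lambda\mathbf W^\top,\qquad\bar\alpha=\max_r\alpha_r(1+\eta_r^2).$$
The matrix $\Sigma$ describes the local roughness of the map across bands. Its rank is at most $R$.

**Theorem 1.** *For every layout, every $x\in\mathcal D\setminus\Omega$ and every band $k$,*
$$(1-\bar\alpha\tau/2)\,\tau\,\mathbb E\Sigma_{kk}\le\mathrm{mmse}_k\le\tau\,\mathbb E\Sigma_{kk},\tag{2}$$
$$\mathbb E\big(\lambda(Y_k)-Y_k(x)\big)^2\le\mathrm{mmse}_k+CR^2\tau^2\log^2(4/\tau).\tag{3}$$

For example, take a shadowing deviation of 6 dB, a decorrelation distance of 90 m and a sensor within 2 m. The two sides of (2) then differ by less than 7%, for any number of emitters.

Suppose the sensors are $N\le n^2/2$ uniformly chosen points of an $n\times n$ pixel grid $\Gamma$, and $x$ is a pixel. Counting nearby pixels gives $\Pr(d>t)\le e^{-cNt^2}$ and $\Pr(d>N^{-1/2}/5)\ge1/2$. For a fixed model, the oracle risk therefore has order $N^{-1/2}$. Everything that training could add is $O(N^{-1}\log^2N)$.

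The power $\tau^2$ in (3) cannot be improved by any method that does not know the transmit power. Take $N=R=1$ and $a=0$. Multiplying the power by $e^{\eta_1}$ shifts the measurement by one standard deviation and changes the oracle's rule by $\eta_1(1-e^{-\alpha_1d})$. Every estimator thus has excess risk of order at least $d^2$ for one of the two powers.

### C. Architecture of UNN for SLFs

We first obtain PSDs from the measurements. Go through the bands, and delete a band if $(X_k(u))_{u\in\Omega}$ is a nonnegative combination of the other undeleted bands. This takes $K$ linear programs. Call the remaining bands $k_1,\dots,k_{\widehat R}$ *anchors*, and write
$$X_k=\sum_{r\le\widehat R}\bar c_r(k)X_{k_r}\ \text{ on }\Omega,\qquad\bar c_r(k)\ge0,\quad\bar c_r(k_s)=\delta_{rs}.\tag{4}$$
Set $\hat c_r(k)=\bar c_r(k)X_{k_r}(x_1)$. If $N\ge R$ and every emitter has an exclusive band, then $\widehat R=R$. Otherwise the factors may be mixtures of emitters, which our result permits.

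All factors share the decoder
$$Z^{i+1}=\mathrm{ReLU}(U^iZ^i\Theta^i)\quad(0\le i<L),\qquad f=Z^L\Theta^L.\tag{5}$$
Each $U^i$ is bilinear upsampling between uniform grids that contain the corners of $\mathcal D$, and the last grid is $\Gamma$. The latent code $Z^0=z_r$ produces $f_r$, and the estimated SLF is $e^{f_r}$. The last hidden layer has $2m$ channels. The code and the earlier layers have $\widehat R+2$ channels.

Let $\mathbf 1_r$ be the $r$th unit vector and $\mathbf 1$ the all-ones vector. The initialization uses two scales, $\epsilon\le1/3$ and $A$.

- The code $z_r$ equals $(\mathbf 1_r,\epsilon u)$ at grid point $u$.
- For $i<L-1$, $\Theta^i=\operatorname{diag}(2I-\mathbf 1\mathbf 1^\top,I_2)$.
- The columns of $\Theta^{L-1}$ form $m$ identical pairs $(b_{j1},\dots,b_{j\widehat R},o_j)$. The $b_{jr}$ are uniform on $[-1,1]$, the $o_j$ are uniform on the unit circle, and all are independent.
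- The output weights of each pair are $A$ and $-A$.

Compared with [1], this design has a wide last layer, multichannel codes, an exponential output and no channel normalization.

### D. Objective Function and Recoverability

We run gradient descent over all weights and codes, with $\hat c$ fixed, on
$$\mathcal L=\frac12\sum_{u\in\Omega}\sum_{k=1}^K\Big(\log\sum_r\hat c_r(k)e^{f_r(u)}-\log X_k(u)\Big)^2.\tag{6}$$
This is the criterion of [1] with zero offset. The estimate is $\widehat Y_k=\log(a+\sum_r\hat c_r(k)e^{f_r})$.

**Theorem 2.** *Let $0<\delta\le1/2$, $\epsilon=c\delta^2/\widehat R$ and $m\ge C\widehat R\delta^{-4}n^2\log(n\widehat R)$. With probability at least $1-1/n$ over the initialization, the following holds for every $\Omega\subset\Gamma$ with $N\ge R$. There are $A_0$ and $s$, determined by the measurements and the initialization, such that gradient descent with $A\ge A_0$ and step $s/A^2$ has two properties.*

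*(i) It converges to a global minimizer of (6). The loss halves every $T_0$ steps, with $T_0$ polynomial in $n$, $m$, $K$, $1/\epsilon$ and the initial loss.*

*(ii) At every unsensed pixel $x$ and in every band, the limit satisfies*
$$\mathbb E\big(\widehat Y_k(x)-Y_k(x)\big)^2\le\mathrm{mmse}_k+CR^2\widehat R^2\big(\tau^2\log^2(4/\tau)+\delta^2\tau\big).$$

Fix the model and the sampling ratio $N/n^2\le1/2$, draw the sensors uniformly, and take $\delta=1/\log n$ and $L=O(\log n)$. The ratio of the UNN's risk to the oracle's then tends to one, using $O(N\log^5N)$ parameters. A much smaller decoder cannot achieve this.

**Proposition 1.** *Let $R=K=1$ and $a=0$. Consider a decoder (5) of any widths, with $p$ parameters including its code and an additive output constant. If $t=CpL\log(pn)\le n^2$, then*
$$\mathbb E\inf_{\text{parameters}}\frac1{n^2}\sum_{u\in\Gamma}\big(f(u)-Y_1(u)\big)^2\ge c(\alpha_1,\eta_1)\,t^{-1/2}.$$

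In the same regime, matching even the order of the oracle's risk therefore requires $p\gtrsim N/\log^2N$.

### E. The Quantized Measurement Case

Now let the sensors be i.i.d. uniform on $\mathcal D$. As in [1], [3], sensor $i$ reports which of $Q\ge2$ fixed consecutive intervals contains $Y_k(x_i)+\xi_{ik}$. The $\xi_{ik}$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

Let $p_q(y)$ be the probability of interval $q$ at level $y$, and let $\iota(y)=\sum_qp_q'(y)^2/p_q(y)\in(0,\sigma^{-2}]$ be the Fisher information. Put
$$\mathcal I=\operatorname{diag}\big(\iota(Y_k(x))\big),\qquad\mathbf M=\mathcal I^{-1/2}\big(\mathcal I^{1/2}\Sigma\,\mathcal I^{1/2}\big)^{2/3}\mathcal I^{-1/2}.$$
A quantizer saturates, so the target is $Y^T$, the value $Y_k(x)$ clipped to an arbitrary range $[-T,T]$. Let $\mathrm{mmse}^{\rm q}$ be the least risk of an estimator that knows the reports, all model parameters and all positions.

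**Theorem 3.** *There are estimators $\widehat Y^\varepsilon$, $\varepsilon>0$, that use only the reports, the sensor positions and the quantizer, with the following property. For every model (1) and every interior point $x$,*
$$\lim_{N\to\infty}N^{1/3}\mathrm{mmse}^{\rm q}=\lim_{\varepsilon\to0}\limsup_{N\to\infty}N^{1/3}\mathbb E(\widehat Y^\varepsilon-Y^T)^2=c_*\,\mathbb E\big[\mathbf M_{kk}1_{\{|Y_k(x)|<T\}}\big],$$
*where $c_*=(2\pi)^{2/3}/(3\sqrt3)$.*

The estimator learns the local roughness matrix from the reports. It then smooths each eigencomponent with its own bandwidth.

Applying the theorem to band $k$ alone replaces $\mathbf M_{kk}$ by $\mathcal I_{kk}^{-1/3}\Sigma_{kk}^{2/3}$. The difference is the exact value of exploiting the factorization. For one emitter with a flat PSD, it reduces the risk by the factor $K^{1/3}$. With full precision, (3) shows that treating bands separately loses nothing to first order.

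## IV. Conclusion and Future Direction

Under log-normal shadowing, training data have no first-order value for SC, with or without quantization. With full precision, an untrained decoder fitted by gradient descent attains the optimal constant.

Theorem 2 concerns the linearized regime, in which the early layers essentially carry the code to the pixel grid. It does not cover the six-channel network of [1]. The estimator in Theorem 3 is not a decoder, and finding a decoder with that guarantee remains open. Environments with walls lie outside (1), and learned geometry may well help there.

---

# Supplementary Material

## Appendix A. Proof of Lemma 1

Write $\hat\nu(\omega)=\nu(e^{i\omega\cdot u})$, and represent functions as $f(u)=\int\tilde f(\omega)e^{i\omega\cdot u}d\omega$. For $\alpha>0$,
$$[\nu]_\alpha^2=\int|\hat\nu|^2s_\alpha,\qquad s_\alpha(\omega)=\frac{\alpha}{2\pi(\alpha^2+|\omega|^2)^{3/2}}.$$
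Hence $[\nu]^2_\alpha/\alpha$ is nonincreasing in $\alpha$. If $\nu(1)=0$, letting $\alpha\downarrow0$ gives
$$[\nu]_\alpha^2/\alpha\le[\nu]_*^2=\frac1{2\pi}\int|\hat\nu|^2|\omega|^{-3}d\omega.\tag{7}$$
This proves $v_\alpha\le[\mu]^2_\alpha\le\alpha\tau$.

For the lower bound we use Schoenberg's embedding [18]. Let $\mathcal B$ be the centered Gaussian field with $\mathcal B(x_1)=0$ and $\mathbb E(\mathcal B(u)-\mathcal B(v))^2=2|u-v|$. Then $\operatorname{Var}\nu(\mathcal B)=[\nu]_*^2$ when $\nu(1)=0$. The variance of $\mathcal B(x)$ given $\mathcal B|_\Omega$ is therefore $\tau$.

The field $W=e^{i\sqrt\alpha\mathcal B}$ satisfies $\mathbb EW(u)\overline{W(v)}=e^{-\alpha|u-v|}$. For every $\nu\in\mathcal A$,
$$[\nu]_\alpha^2=\mathbb E|\nu(W)|^2\ge\mathbb E\operatorname{Var}\big(W(x)\mid\mathcal B|_\Omega\big)=1-e^{-\alpha\tau}.$$

Using only the nearest sensor gives $\tau\le2d$. Two applications of Cauchy–Schwarz give
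$$|\nu(f)|^2\le[\nu]_1^2\int|\tilde f|^2/s_1\le C[\nu]_1^2\,\|f\|_{H^1}\|f\|_{H^2}.\tag{8}$$
Take $\nu=\mu$, and let $f$ be a smooth bump of height one and radius $d$ at $x$. Then $1\le C\tau/d$. ∎

If the support of a real $\nu$ is $q$-separated, with $q\le2$, apply (8) to a sum of disjoint bumps of heights $\nu_u$. This gives
$$[\nu]_1^2\ge cq\sum_u\nu_u^2.\tag{9}$$

## Appendix B. Proof of Theorem 1

The main task is to show that $\mu$ acts locally, without any condition on the layout. For $\beta>0$, let
$$\phi_\beta=2s_\beta-s_{2\beta}\asymp\beta^3(\beta^2+|\xi|^2)^{-5/2}.$$
This is a probability density. Define $\|f\|_\beta^2=\int|\tilde f|^2/\phi_\beta$. Then
$$|f(x)|^2\le\|f\|_\beta^2\le C\sum_{|\kappa|\le3}\beta^{2-2|\kappa|}\int|\partial^\kappa f|^2.\tag{10}$$

**Lemma 2.** *Let $E_\xi(u)=e^{i\xi\cdot(u-x)}$. For $\alpha\ge0$ and every $\nu$,*
$$\int\phi_\beta[E_\xi\nu]_\alpha^2\,d\xi\le2(1+\alpha/\beta)[\nu]_\beta^2,\qquad\int\phi_\beta[(E_\xi-1)\mu]_\alpha^2\,d\xi\le4(\alpha+\beta)^2\tau^2.$$
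*Moreover, $[f\nu]_\alpha^2$ and $[(f-f(x))\mu]^2_\alpha$ are at most $\|f\|_\beta^2$ times the respective right-hand sides.*

*Proof.* The first integral equals $2[\nu]^2_{\alpha+\beta}-[\nu]^2_{\alpha+2\beta}$. The monotonicity in Appendix A gives its bound.

For $\nu=\mu$, Lemma 1 and $1-e^{-t}\ge t-t^2/2$ bound the same integral by $\alpha\tau+(\alpha+2\beta)^2\tau^2/2$. Both $\mu$ and $E_\xi\mu$ belong to $\mathcal A$. By Pythagoras, any $\nu\in\mathcal A$ has squared distance $[\nu]_\alpha^2-v_\alpha$ from a minimizer. Thus
$$[(E_\xi-1)\mu]_\alpha^2\le2([E_\xi\mu]_\alpha^2-v_\alpha)+2([\mu]_\alpha^2-v_\alpha).$$
By Lemma 1, the integral of the right side against $\phi_\beta$ is at most $((\alpha+2\beta)^2+2\alpha^2)\tau^2\le4(\alpha+\beta)^2\tau^2$.

For the last claim, expand $f$ in plane waves and apply the Minkowski and Cauchy–Schwarz inequalities. ∎

Condition on the emitter positions until further notice. Let $W(u)=F(u,G(u))$, and expand $F(u,\cdot)=\sum_{j\in\mathbb N_0^R}F_j(u)H_j$ in orthonormal Hermite polynomials. Put $\langle j\rangle=\sum_rj_r\alpha_r$. By Mehler's formula, the fields $H_j(G(\cdot))$ are mutually orthogonal, with second-moment kernels $e^{-\langle j\rangle|u-v|}$.

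With $\partial_r$ acting on the $r$th Gaussian argument, we have
$$\sum_j\langle j\rangle F_j^2=\sum_r\alpha_r\mathbb E(\partial_rF)^2,$$
$$\sum_j\langle j\rangle^2F_j^2=\sum_r\alpha_r^2\mathbb E(\partial_rF)^2+\sum_{r,s}\alpha_r\alpha_s\mathbb E(\partial_r\partial_sF)^2.\tag{11}$$
Define
$$M_\beta^2=\sum_j(1+\langle j\rangle/\beta)^2\|F_j\|_\beta^2,\qquad\mathcal RW=\lambda(W)-\mathbb E[W(x)\mid\mathcal F]=-\mathbb E[\mu(W)\mid\mathcal F].$$
The operator $\mathcal R$ is linear, and $\mathbb E(\mathcal RW)^2$ is the excess risk of $\lambda(W)$ over the oracle.

**Lemma 3.** *For every real $\nu$, $\|\nu(W)\|_{L^2}\le\sqrt2M_\beta[\nu]_\beta$. Also, $\|\mathcal RW\|_{L^2}\le3M_\beta\beta\tau$.*

*Proof.* We have $\mathbb E\nu(W)^2=\sum_j[F_j\nu]^2_{\langle j\rangle}$, so Lemma 2 gives the first claim.

For the second, begin with the stationary field $W^0(u)=F(x,G(u))$, as in [11]. Two copies of $G_r(x)$ that are independent given $\mathcal F$ have correlation $1-v_{\alpha_r}$. Mehler's formula therefore gives
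$$\mathbb E\operatorname{Var}(W(x)\mid\mathcal F)=\sum_jF_j(x)^2\Big(1-\prod_r(1-v_{\alpha_r})^{j_r}\Big).$$
By Lemma 1,
$$\sum_jF_j(x)^2(1-e^{-\langle j\rangle\tau})\le\mathbb E\operatorname{Var}(W(x)\mid\mathcal F)\le\mathbb E\mu(W^0)^2\le\tau\sum_j\langle j\rangle F_j(x)^2.\tag{12}$$
Consequently,
$$\mathbb E(\mathcal RW^0)^2\le\tfrac12\tau^2\sum_j\langle j\rangle^2F_j(x)^2\le\tfrac12M_\beta^2\beta^2\tau^2.$$
For the remainder, Lemma 2 gives
$$\mathbb E\big(\mathcal R(W-W^0)\big)^2\le\sum_j[(F_j-F_j(x))\mu]_{\langle j\rangle}^2\le4M_\beta^2\beta^2\tau^2.\qquad∎$$

**Proof of (2).** Write $Y_k=\Phi(V)$, with $\Phi(t)=\log(a+\sum_rc_r(k)e^{t_r})$. At $V(x)$, the gradient of $\Phi$ is $w=(w_{kr})_r$. Its Hessian satisfies
$$0\preceq\operatorname{diag}(w)-ww^\top\preceq\operatorname{diag}(w).$$
The first sum in (11) is therefore $\mathbb E\Sigma_{kk}$. The Frobenius norm is monotone on positive semidefinite matrices, so the second sum is at most
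$$\mathbb E\sum_r\alpha_r^2(\eta_r^2+\eta_r^4)w_{kr}^2\le\bar\alpha\,\mathbb E\Sigma_{kk}.$$
Inequality (12) involves only $F(x,\cdot)$, so the path-loss singularities do not affect it. Averaging it over the positions proves (2).

**Proof of (3).** We decompose the singularities by scale. Fix a smooth $\psi$ equal to $-\log|u|$ for $|u|\ge1$, and set $\psi_l(u)=\psi(2^lu)+l\log2$. Then:

- $\psi_l=-\log|u|$ for $|u|\ge2^{-l}$;
- $|\partial^\kappa\psi_l|\le C2^{l|\kappa|}$ for $1\le|\kappa|\le3$;
- $\psi_{l+1}-\psi_l$ is uniformly bounded and vanishes for $|u|\ge2^{-l}$.

Let $Y^0$ be $Y_k$ with every $-\log|u-e_r|$ replaced by $\psi_0(u-e_r)$. For $l=0,1,\dots$, replace $\psi_l$ by $\psi_{l+1}$ one emitter at a time, and call the increments $W_{lr}$. Then $Y_k=Y^0+\sum_{l,r}W_{lr}$. On any fixed finite set, this sum is almost surely finite.

Since $\partial_sw_r=w_r(\delta_{rs}-w_s)$ and $\sum_rw_r\le1$, the absolute values of the partial derivatives of $\Phi$ of any fixed positive order have a universally bounded sum. Also $|\Phi(t)-\Phi(0)|\le\|t\|_\infty$. Multiply $Y^0-\Phi(0)$ by a smooth cutoff equal to one on $\mathcal D$. By (10) and (11), the product has $M_1\le CR$.

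Next let $W=W_{lr}$, $\beta=2^l$ and $e=e_r$. The field $W$ is $\gamma_r(\psi_{l+1}-\psi_l)(u-e)$ times an average of $\partial_r\Phi$ along a segment. It is supported in a disc of radius $1/\beta$, and each spatial derivative of its function $F$ costs a factor $C\beta$. Hence $M_\beta\le C$.

Let $\chi\ge0$ be a smooth cutoff equal to one on the unit disc, and put $\chi_e(u)=\chi(\beta(u-e))$. Since $W=\chi_eW$,
$$\nu(W)=(\chi_e\nu)(W),\qquad\mathcal RW=\chi_e(x)\mathcal RW-\big((\chi_e-\chi_e(x))\mu\big)(W).$$
Lemma 3 bounds the conditional $L^2$ norms of these quantities by
$$C[\chi_e\nu]_\beta\qquad\text{and}\qquad C\chi_e(x)\beta\tau+C[(\chi_e-\chi_e(x))\mu]_\beta.$$

Now average over the positions. The function $\chi_0=\chi(\beta\,\cdot)$ satisfies $|\tilde\chi_0|^2\le C\beta^{-2}\phi_\beta$. Plancherel's identity in the variable $e$, together with Lemma 2, gives
$$\int[\chi_e\nu]_\beta^2\,de\le C\beta^{-2}[\nu]_\beta^2,\qquad\int[(\chi_e-\chi_e(x))\mu]^2_\beta\,de\le C\tau^2.$$
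Moreover $\int\chi_e(x)^2de\le C\beta^{-2}$, and $e$ has a bounded density. Using (7), we obtain, for $\nu(1)=0$,
$$\mathbb E\nu(W_{lr})^2\le C2^{-l}[\nu]_*^2,\qquad\mathbb E(\mathcal RW_{lr})^2\le C\min(\tau^2,2^{-l}\tau).$$
The second entry in the minimum comes from taking $\nu=\mu$.

Sum the $L^2$ norms over $l$ and $r$, and apply Lemma 3 to $Y^0$. This gives $\|\mathcal RY_k\|_{L^2}\le CR\tau\log(4/\tau)$, which is (3). The same summation shows that
$$\|\nu(Y_k)\|_{L^2}\le CR[\nu]_*\qquad\text{for real }\nu\text{ on }\mathcal D\text{ with }\nu(1)=0.\tag{13}$$
∎

## Appendix C. Proof of Theorem 2

**Step 1: The factorization.** Given the positions, the $N\times R$ matrix $(e^{V_r(x_i)})$ has a density, so it has rank $R$ almost surely. Linear relations among the sensed bands are then exactly the relations among the vectors $(c_r(k))_r$. Thus the anchors are almost surely deterministic, and (4) holds on all of $\mathcal D$.

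Put $T_r=\log X_{k_r}$ and $f_r^*=T_r-T_r(x_1)$. The loss (6) vanishes exactly when $f=f^*$ on $\Omega$.

**Step 2: The tangent kernel.** Bilinear upsampling reproduces affine functions. At initialization, every early layer therefore outputs $(\mathbf 1_r,\epsilon u)$, and almost surely no preactivation in the network is zero.

For a small parameter displacement $\vartheta$, the output is $A\mathcal N_0(\vartheta)+\mathcal N_1(\vartheta)$. Both terms are polynomials that vanish at zero, and $\mathcal N_0,\mathcal N_1$ do not depend on $A$. Set $\vartheta=\zeta/A$ and $J=D\mathcal N_0(0)$. The output $f_A(\zeta)$ converges to $J\zeta$ in $C^2$ on every ball as $A\to\infty$. The algorithm is gradient descent in $\zeta$ with step $s$.

The paired channels cancel, so only $\Theta^{L-1}$ contributes to $J$. Let $g_{jr}(u)=1\{b_{jr}+\epsilon o_j\cdot u>0\}$. For real measures $\nu=(\nu_r)$ on $\Gamma$,
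$$\mathsf K(\nu):=\frac\pi{\epsilon m}\|J^\top\nu\|^2=\frac{2\pi}{\epsilon m}\sum_{j=1}^m\Big(\sum_r\nu_r(g_{jr})^2+\epsilon^2\Big|\sum_r\nu_r(ug_{jr})\Big|^2\Big).\tag{14}$$
For a single measure, put $\nu^\circ=\nu-\nu(1)\delta_{x_1}$ and
$$q_0(\nu)=\frac\pi\epsilon\nu(1)^2+[\nu^\circ]_*^2.$$
Let $\mathsf K_0(\nu)=\sum_rq_0(\nu_r)$. We claim that, with probability at least $1-1/n$,
$$(1-\delta)\mathsf K_0\le\mathsf K\le(1+\delta)\mathsf K_0.\tag{15}$$

First, for measures on $\mathcal D$,
$$\tfrac12[\nu]_1^2\le q_0(\nu)\le C\epsilon^{-1}[\nu]_1^2.\tag{16}$$
The left inequality follows from (7). For the right one, (8) with a cutoff gives $|\nu(1)|\le C[\nu]_1$. It also gives $|\widehat{\nu^\circ}(\omega)|\le C|\omega|[\nu]_1$ for $|\omega|\le1$. Insert these bounds in (7), using $|\omega|^{-3}\le Cs_1(\omega)$ for $|\omega|>1$.

Next, as in Chentsov's construction [19],
$$\mathbb Eg_{jr}(u)g_{jr}(v)=\tfrac12+\tfrac\epsilon2\mathbb E\min(o_j\cdot u,o_j\cdot v)=\tfrac12-\tfrac\epsilon{2\pi}|u-v|.$$
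Hence
$$q(\nu):=\frac{2\pi}\epsilon\mathbb E\nu(g_{jr})^2=q_0(\nu)-2\nu(1)\,\nu^\circ(|\cdot-x_1|).$$
At $\epsilon=1/3$ this is nonnegative for every value of $\nu(1)$, which forces $\nu^\circ(|\cdot-x_1|)^2\le3\pi[\nu^\circ]_*^2$. For all $\epsilon\le1/3$ we therefore have $|q-q_0|\le\sqrt{3\epsilon}\,q_0$.

To bound one summand of (14), extend $g_{jr}|_\Gamma$ by zero to the infinite lattice. Interpolate it with a smooth partition of unity whose elements are supported within one cell of their lattice point. The interpolant is constant on all but $O(n)$ cells, namely those along a line or along $\partial\mathcal D$. Its squared $H^1$ and $H^2$ norms are $O(n)$ and $O(n^3)$. By (8) and (16),
$$\nu(g_{jr})^2\le Cn^2q(\nu).$$

We use the matrix Chernoff bound [20]. If independent positive semidefinite matrices of order $D$ have norms at most $b$ and expectations summing to $I$, their sum is within $t\le1$ of $I$ except with probability $2De^{-t^2/(3b)}$.

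Apply it in coordinates where $q$ is the identity, with $D=n^2$, $b=Cn^2/(\epsilon m)$ and $t=\delta/4$. With probability at least $1-1/n$, for all $r$ and $\nu$,
$$\Big|\frac{2\pi}{\epsilon m}\sum_j\nu(g_{jr})^2-q(\nu)\Big|\le\frac\delta4q(\nu).$$
This event does not depend on $\Omega$.

On this event, the second term of (14) is at most
$$C\epsilon^2\widehat R\sum_r\sum_{i=1}^2q_0(u_i\nu_r)\le C\epsilon\widehat R\,\mathsf K_0(\nu).$$
Here we used (16) and Lemma 2, applied to cutoffs of the coordinates $u_1,u_2$. The choice of $\epsilon$ proves (15).

**Step 3: Convergence.** Let $\ell$ be (6) as a function of the values $f|_\Omega$, and let $\ell_0$ be its initial value. Let $\rho_{uk}$ be the residuals in (6). Put $\Delta=(f-f^*)|_\Omega$ and $y=1-e^{-\Delta}$ entrywise. Differentiation gives
$$\langle\nabla\ell,y\rangle=\sum_{u,k}\rho_{uk}(1-e^{-\rho_{uk}})\ge\sum_i|\Delta_i||y_i|.$$
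The inequality holds because all terms are nonnegative and the anchor residuals are the entries of $\Delta$.

Choose $i$ maximizing $|y_i|$. Since $e^{|\Delta_i|}-1\ge|y_i|\ge1-e^{-\|\Delta\|_\infty}$,
$$\|\nabla\ell\|_1\ge|\Delta_i|\ge\log(2-e^{-\|\Delta\|_\infty})\ge\tfrac13\min(1,\|\Delta\|_\infty).$$
Also $\ell\le NK\|\Delta\|_\infty^2$.

Let $J_\Omega$ consist of the sensed rows of $J$. By (9), (15) and (16), it has full row rank, and its least singular value satisfies $\sigma_0^2\ge c\epsilon m/n$. Set
$$\kappa=\frac{\sigma_0^2}{36N\widehat R(NK+\ell_0)},\qquad r_0=4\sqrt{\ell_0/\kappa}.$$
For large $A$, the preceding bounds give $\|\nabla_\zeta\mathcal L\|^2\ge\kappa\mathcal L$ whenever $\|\zeta\|\le r_0+1$ and $\mathcal L\le\ell_0$.

On this ball, the gradient and Hessian of $\mathcal L$ are bounded by a number $H$ that is polynomial in the quantities listed in (i). This follows from $\|J\|^2\le Cm\widehat Rn^2$ and the bounded derivatives of log-sum-exp. Take $s=1/H$. A step starting in $\|\zeta\|\le r_0$ has length at most one, and the descent lemma gives
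$$\mathcal L_{t+1}\le(1-s\kappa/2)\mathcal L_t,\qquad\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\tfrac14\sqrt\kappa\,\|\zeta_{t+1}-\zeta_t\|.$$
By induction, the whole path has length at most $r_0$. This proves (i).

The component of each step orthogonal to the row space of $J_\Omega$ is at most a fraction $2\sup\|Df_A-J\|/\sigma_0$ of its length. The limit also fits $f^*$ on $\Omega$. It therefore tends to $J_\Omega^+f^*|_\Omega$ as $A\to\infty$. Choose $A_0$ so that the final outputs are within $1/n$ of $JJ_\Omega^+f^*|_\Omega$.

**Step 4: Risk.** Fix $r$ and an unsensed pixel $x$. Consider tuples of measures whose $r$th entry lies in $\mathcal A$ and whose other entries are supported on $\Omega$. The minimizer $\mu'$ of $\mathsf K$ on this set is the error functional of $JJ_\Omega^+$ at $(r,x)$. The minimizer $\mu^0$ of $\mathsf K_0$ has $\mu$ in entry $r$ and zeros elsewhere.

Put $\nu=\mu^0-\mu'$. The two normal equations and (15) give
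$$\tfrac12\mathsf K_0(\nu)\le\mathsf K(\nu)=(\mathsf K-\mathsf K_0)(\mu^0,\nu)\le\delta\sqrt{\tau\,\mathsf K_0(\nu)}.$$
Hence $\sum_i[\nu_i^\circ]_*^2\le4\delta^2\tau$.

The value $\widehat T_r=f_r(x)+T_r(x_1)$ differs from $\lambda(T_r)+\sum_i\nu_i^\circ(T_i)$ by at most $1/n\le C\tau$. Let $\bar T_r=\mathbb E[T_r(x)\mid\mathcal F]$. Applying (3) and (13) with $a=0$ gives
$$\mathbb E\sum_r(\widehat T_r-\bar T_r)^2\le CR^2\widehat R^2\big(\tau^2\log^2(4/\tau)+\delta^2\tau\big).\tag{17}$$

Let $\Psi(t)=\log(a+\sum_r\bar c_r(k)e^{t_r})$. This function is 1-Lipschitz in the maximum norm, $\widehat Y_k(x)=\Psi(\widehat T)$, and $Y_k(x)=\Psi(T(x))$.

Given $\mathcal F$, the vector $V(x)$ is Gaussian with some mean $\bar V$ and with variances at most $B^3\tau$. For any log-sum-exp function $\Phi$, convexity and $\mathbb E\log\le\log\mathbb E$ give
$$0\le\mathbb E[\Phi(V(x))\mid\mathcal F]-\Phi(\bar V)\le B^3\tau/2.$$
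Apply this to $Y_k$ and to each $T_r$. Since (4) is an identity in $V$, we get
$$\big|\mathbb E[Y_k(x)\mid\mathcal F]-\Psi(\bar T)\big|\le B^3\tau.$$
Together with (17), this bounds $\mathbb E(\widehat Y_k(x)-\mathbb E[Y_k(x)\mid\mathcal F])^2$, which is the excess risk. ∎

## Appendix D. Proof of Proposition 1

Condition on the emitter position. Split $\Gamma$ into residue classes with stride $\lfloor n/\lceil\sqrt t\rceil\rfloor$. Each class has $t'\ge t$ points and separation at least $ct^{-1/2}$.

By (9) and $s_{\alpha_1}\ge c(\alpha_1)s_1$, on each class we can write $Y_1=Y'+\varsigma\xi$. Here $\xi$ is standard Gaussian and independent of $Y'$, and $\varsigma^2=c(\alpha_1,\eta_1)t^{-1/2}$. Condition also on $Y'$.

Any $M\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2eMD/p)^p$ binary sign patterns [21, Thm. 8.3]. Once the earlier ReLU signs are fixed, a layer has at most $pn^2$ preactivations, each of degree at most $L+2$. Applying the bound layer by layer shows that $f-Y'$ has at most $e^{t/100}$ sign patterns, if the constant in $t$ is large.

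For a fixed pattern, each $\xi_u$ has the opposite sign and magnitude at least one with probability above $0.15$. By Hoeffding's inequality, at least $0.05t'$ coordinates do so, except with probability $e^{-t'/50}$. At these coordinates $|f-Y_1|\ge\varsigma$.

By a union bound, with probability at least $1/2$ every parameter choice has squared error at least $0.05t'\varsigma^2$ on the class. Summing expectations over the classes proves the claim. ∎

## Appendix E. Proof of Theorem 3

Put $h=N^{-1/3}$. In this appendix constants may depend on the model and on $\varepsilon$. Both bounds use
$$\int_{\mathbb R^2}\frac{d\omega}{2\pi|\omega|^3+4\pi^2s}=c_*s^{-1/3},\qquad s>0.\tag{18}$$

**Lower bound.** We use the van Trees argument [22], with a direction that depends on the field. Put
$$\mathbf B=\mathcal I^{1/2}\mathbf W\Lambda^{1/2},\qquad\mathbf b=1_{\{|Y_k(x)|<T\}}\,\mathcal I_{kk}^{-1/2}\mathbf B^\top\mathbf 1_k.$$
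These are bounded, almost everywhere continuous functions of $v=V(x)$. For $\varphi\in C_c^\infty(\mathbb R^2;\mathbb R^R)$, define
$$\mathcal J(\varphi,v)=2\mathbf b^\top\varphi(0)-2\pi\int|\tilde\varphi|^2|\omega|^3d\omega-\int|\mathbf B\varphi(t)|^2dt.$$
Diagonalize $\mathbf B^\top\mathbf B$, whose range contains $\mathbf b$, and maximize at each frequency. By (18) and the density of $C_c^\infty$ in $H^{3/2}$,
$$\sup_\varphi\mathcal J(\varphi,v)=c_*\mathbf b^\top(\mathbf B^\top\mathbf B)^{-1/3}\mathbf b=c_*\mathbf M_{kk}1_{\{|Y_k(x)|<T\}}.\tag{19}$$

Take a sequence $\varphi_1=0,\varphi_2,\dots$ in $C_c^\infty$ that is dense in $H^{3/2}$, and fix $j_0$. Choose $t_0$ outside the supports of its first $j_0$ members, and put $x'=x+ht_0$. Let $\varphi$ be the first of these members that maximizes $\mathcal J(\cdot,V(x'))$.

Consider shifting $G_r$ in the direction $\sqrt{h\alpha_r}\,\varphi^{(r)}((u-x)/h)$, where $\varphi^{(r)}$ is the $r$th component. This direction vanishes at $x'$, so the shift does not change the choice of $\varphi$.

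Let $\mathcal S_1$ be the Cameron–Martin score of the shift. Given the positions and $G(x')$, it is centered Gaussian with variance
$$2\pi\sum_r\int|\tilde\varphi^{(r)}|^2(h^2\alpha_r^2+|\omega|^2)^{3/2}d\omega.$$
Let $\mathcal S_2$ be the derivative of the log-likelihood of the reports along the shift. Given the map, it is centered. Since $Nh^3=1$, its variance is $\int|\mathbf B(V(x+ht))\varphi(t)|^2dt$.

We may assume that an estimator $\widehat Y$ takes values in $[-T,T]$. Gaussian integration by parts, applied to the conditional mean of $\widehat Y-Y^T$ given the map, yields
$$\mathbb E\big[(\widehat Y-Y^T)(\mathcal S_2-\mathcal S_1)\big]=\sqrt h\,\mathbb E\,\mathbf b^\top\varphi(0).$$
Since $\mathbb E\mathcal S_1\mathcal S_2=0$, completing the square gives
$$h^{-1}\mathbb E(\widehat Y-Y^T)^2\ge2\mathbb E\,\mathbf b^\top\varphi(0)-\mathbb E\mathcal S_1^2-\mathbb E\mathcal S_2^2.$$
The right side does not depend on the estimator. By bounded convergence, it tends to $\mathbb E\max_{j\le j_0}\mathcal J(\varphi_j,V(x))$. Letting $j_0\to\infty$ and using (19) proves the lower bound.

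**Upper bound, step 1: Estimating the roughness.** Stack the one-hot encodings of sensor $i$'s reports into $z_i\in\{0,1\}^{KQ}$. Given the map and $x_i=u$, its mean is $P(u)=(p_q(Y_k(u)))_{k,q}$. Its covariance is $\Pi_0(P(u))$, where
$$\Pi_\varepsilon(P)=\operatorname{blockdiag}_k\big(\operatorname{diag}(P_k)-P_kP_k^\top\big)+\varepsilon I.$$
Let $D=\partial P/\partial Y$ at $x$, and put $\Xi=D\Sigma D^\top$. Uniformly for $|u-u'|\le b$, as $b\to0$ and $u,u'\to x$,
$$\mathbb E|P(u)-P(u')|^4=O(b^2),$$
$$\mathbb E\big|P(u)-P(u')-D\mathbf W\operatorname{diag}(\eta_r)(G(u)-G(u'))\big|^2=o(b).\tag{20}$$
Indeed, $P$ is a bounded function of $V$ with bounded continuous derivative. Changing the path-loss terms changes $P$ by at most $C\sum_r\min(1,b/|u-e_r|)$. This quantity has second moment $O(b^2\log(1/b))$ and fourth moment $O(b^2)$. The mean value theorem handles the shadowing terms.

Let $\widetilde P(u)$ average the $z_i$ within distance $h$ of $u$, using uniform histograms if there are none. Since $Nh^2=1/h$, we have $\mathbb E|\widetilde P(u)-P(u)|^2=O(h)$.

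Take $b=\sqrt h$, $M=\lceil h^{-1/4}\rceil$ and $u_l=x+(lb,0)$. Set
$$\widehat\Xi=\frac1{2Mb}\sum_{l=1}^M\big(\widetilde P(u_l)-\widetilde P(u_{l-1})\big)\big(\widetilde P(u_l)-\widetilde P(u_{l-1})\big)^\top.$$
Along a line, $G_r$ is an Ornstein–Uhlenbeck process. Its increments are independent $\mathcal N(0,2\alpha_rb)$ variables up to errors $O(b)$ in $L^2$. Since $h=o(b)$ and $Mb\to0$, (20) and the law of large numbers give $\widehat\Xi\to\Xi$ in probability.

**Step 2: A plug-in Wiener filter.** For a kernel $\kappa$ of integral one, let
$$\Upsilon(\kappa,s)=s[\delta_0-\kappa]_*^2+\int\kappa^2,$$
with sums replaced by integrals in $[\cdot]_*$. This is convex in $\kappa$.

For $s>0$, (7) and (18) show that its minimum is $c_*s^{2/3}$, attained at $\hat\kappa=(1+|\omega|^3/(2\pi s))^{-1}$. This transform lies in $L^1\cap H^3$, so the kernel is bounded and has a finite first absolute moment. Truncating and renormalizing it therefore changes $\Upsilon$ arbitrarily little. For $s=0$, wide kernels make $\Upsilon$ arbitrarily small.

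By compactness and convexity, there are finitely many bounded, compactly supported kernels $\kappa_j$ and a continuous partition of unity $\chi_j$ such that
$$\Upsilon\Big(\sum_j\chi_j(s)\kappa_j,\,s\Big)\le c_*s^{2/3}+\varepsilon,\qquad0\le s\le\varepsilon^{-2}.\tag{21}$$
Extend each $\chi_j$ as a constant beyond $\varepsilon^{-2}$.

With $\Pi=\Pi_\varepsilon(P(x))$, put
$$S=\Pi^{-1/2}\Xi\,\Pi^{-1/2},\qquad A_j=\Pi^{1/2}\chi_j(S)\Pi^{-1/2}.$$
For small $\varepsilon$ we have $\|S\|\le\varepsilon^{-2}$, because $\Xi$ is bounded. Define $\widehat A_j$ in the same way from $\widetilde P(x)$ and $\widehat\Xi$. These matrices are bounded, sum to $I$, and converge in probability to $A_j$. Set
$$\widehat P=\widetilde P(x)+\sum_j\widehat A_j\frac1{Nh^2}\sum_i\kappa_j\Big(\frac{x_i-x}h\Big)\big(z_i-\widetilde P(x)\big).$$

The function $\bar q(y)=\sum_qq\,p_q(y)$ has positive derivative. Let $\Psi(P)$ be $\bar q^{-1}$ applied to $\sum_qqP_{kq}$ after clipping to $[\bar q(-T),\bar q(T)]$. The estimator is $\widehat Y^\varepsilon=\Psi(\widehat P)$.

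**Step 3: Risk.** Put
$$\Delta_j=\frac1{Nh^2}\sum_i\kappa_j\Big(\frac{x_i-x}h\Big)(z_i-P(x)).$$
Given the map, this is an i.i.d. average with mean $\int\kappa_j(t)(P(x+ht)-P(x))dt$. By (20) and the fourth-moment formula for independent sums, $\mathbb E|\Delta_j|^4=O(h^2)$. The same bound holds for $1-(Nh^2)^{-1}\sum_i\kappa_j((x_i-x)/h)$. Cauchy–Schwarz and bounded convergence now give
$$\widehat P-P(x)=\Delta+o_{L^2}(\sqrt h),\qquad\Delta=\sum_jA_j\Delta_j.$$

Let $\mathcal H$ be generated by the emitter positions and $G(x)$. Given $\mathcal H$, the field $h^{-1/2}(G_r(x+ht)-G_r(x))$ has vanishing mean and limiting covariance $\alpha_r(|t|+|t'|-|t-t'|)$. Splitting $\Delta_j$ into its mean given the map and the remainder gives, in $L^1$,
$$h^{-1}\mathbb E[\Delta_j\Delta_{j'}^\top\mid\mathcal H]\to\Xi\,\langle\delta_0-\kappa_j,\delta_0-\kappa_{j'}\rangle_*+\Pi_0(P(x))\int\kappa_j\kappa_{j'}.$$
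The $A_j$ are $\mathcal H$-measurable, and $\Pi_0(P(x))\preceq\Pi$. Diagonalizing $S$ and using (21), we obtain
$$\lim h^{-1}\mathbb E[\Delta\Delta^\top\mid\mathcal H]\preceq\Pi^{1/2}(c_*S^{2/3}+\varepsilon I)\Pi^{1/2}=c_*D\mathbf M_\varepsilon D^\top+\varepsilon\Pi.$$
Here $\mathbf M_\varepsilon$ is $\mathbf M$ with $\mathcal I$ replaced by the diagonal matrix $\mathcal I_\varepsilon=D^\top\Pi^{-1}D$. The equality holds because $\Pi^{-1/2}D\,\mathcal I_\varepsilon^{-1/2}$ is an isometry.

The map $\Psi$ is Lipschitz, and $\Psi(P(x))=Y^T$. It is almost surely differentiable at $P(x)$, with $D^\top\nabla\Psi=1_{\{|Y_k(x)|<T\}}\mathbf 1_k$. The fourth-moment bound justifies linearizing it in $L^2$. Therefore
$$\limsup_Nh^{-1}\mathbb E(\widehat Y^\varepsilon-Y^T)^2\le c_*\mathbb E\big[(\mathbf M_\varepsilon)_{kk}1_{\{|Y_k(x)|<T\}}\big]+\varepsilon(1+\varepsilon)\operatorname{Lip}(\Psi)^2.$$

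In each band, $p'=(\operatorname{diag}(p)-pp^\top)(p'/p)$, with entrywise division. Hence $\mathcal I_\varepsilon\uparrow\mathcal I$ as $\varepsilon\downarrow0$. On $|Y_k(x)|<T$, the entry $(\mathcal I_\varepsilon)_{kk}$ is bounded below, so $(\mathbf M_\varepsilon)_{kk}$ is uniformly bounded. By dominated convergence, the last bound tends to the lower bound. ∎
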